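# Hierarchical False Discovery Rate Control for Survival Analysis with Interactions: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Zhang and Ma proposed a hierarchical test for a censored regression model with $d$ high-dimensional covariates, $q$ low-dimensional covariates and their interactions. Their main theorem states that its false discovery rate (FDR) is asymptotically at most the nominal level $\alpha$. That theorem cannot be proved as stated: we give examples that satisfy all its hypotheses and in which the FDR tends to one. We then prove a corrected theorem under added conditions on follow-up, sparsity and tuning. Under these conditions the procedure is valid for all designs if and only if $\alpha\le 1/(1+q)$. It is valid at every level once thresholds below $\sqrt{\log p}$ are excluded, where $p$ is the number of coefficients. The FDR bound rests on one variance estimate and one expectation estimate. The uniform expansion of the test statistics is also proved in full.

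**Keywords:** Censored regression; Interactions; False discovery rate; Debiased Lasso; Kaplan–Meier weights.

## 1. Introduction

In gene-environment studies, an interaction is usually reported only together with its genetic main effect. Liang et al. [1] build this rule into a multiple test for the accelerated failure time model. They combine the Kaplan–Meier weights of Stute [2], the debiased Lasso of Javanmard and Montanari [3], and a threshold of the type studied by Liu [4] and by Javanmard and Javadi [5]. Theorem 2 of [1] asserts asymptotic FDR control at every level. We know of no other proof of it and of no earlier correction.

The assertion is false. Equation (A.11) of [1] treats the statistics of a main effect and of its own interactions as asymptotically independent. There are only $O(p)$ such pairs, so the hypotheses allow all of them to be strongly correlated. The procedure can then make order $d$ false discoveries. Separately, the hypotheses allow follow-up to be too short for the estimator to be consistent.

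We therefore prove a corrected statement. The proof separates two questions. At large thresholds, false interactions are negligible compared with false main effects, so no independence is needed. At bounded thresholds, a law of large numbers decides whether the procedure can stop. The argument needs no classification of pairs by the size of their correlation, and it uses no lemma of [1–5].

Several ingredients are borrowed. Applying second-moment bounds on a grid of thresholds follows [4, 5]. Hermite expansions of exceedance counts appear in Schwartzman and Lin [6], and Shang and Guo [7] combine them with a geometric grid. For the weights we use Efron's redistribution of mass [8] and an identity of Robins and Rotnitzky [9]. The Lasso calculation is the standard one [10], and the duality used for the decorrelating matrix is known from [3].

Section 2 recalls the procedure. Section 3 states the original claim and its correction, Section 4 gives the counterexamples, and Section 5 describes what remains open. The positive results are proved in the Appendix.

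## 2. Methodology

### 2.1. Notations

Write $[d]=\{1,\dots,d\}$, let $e_j$ be the $j$-th coordinate vector, and let $|B|_\infty$ be the largest absolute entry of a matrix $B$. Limits are taken as $n\to\infty$, with $d\ge n$ and with $q\ge1$ and $\alpha\in(0,1)$ fixed. Put
$$p=d+(d+1)q,\qquad L=\log p,\qquad a_n=\sqrt{L/n}.$$
For real $t$, let $G(t)=P(|\mathcal N(0,1)|\ge t)$ and $Q(t)=G(t)\{1+qG(t)\}$. The positive constants $c,K$ do not depend on $n$ and may change between occurrences. "With high probability" means with probability tending to one.

### 2.2. Modeling

The log event time $T$ and the log censoring time $C$ are independent, and
$$T=\Phi^\top\theta_0+\varepsilon,\qquad \Phi=(X^\top,Z^\top,(X\otimes Z)^\top)^\top,\qquad E(\varepsilon\mid X,Z)=0,$$
where $X\in\mathbb R^d$ and $Z\in\mathbb R^q$. Let $Y=\min(T,C)$ and $\delta=1(T\le C)$. The data are $n$ independent copies $(y_i,\delta_i,\phi_i)$ of $(Y,\delta,\Phi)$.

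The support of $\theta_0$ is $\mathcal S$, and $\mathcal B_j=\{d+jq+1,\dots,d+jq+q\}$ indexes the interactions of $X_j$. The coefficients of $Z$ are not tested.

### 2.3. Debiased Lasso estimation

Let $r(u)=\#\{i:y_i\ge u\}$. Let the step function $\widehat A$ start at zero and jump by $1/\{r(y_i)-1\}$ at each censored $y_i$ other than the largest observation. After telescoping, $n$ times the Kaplan–Meier weight of subject $i$ is
$$W_i=\delta_i\,\omega(y_i),\qquad \omega(u)=\prod_{v<u}\{1+\Delta\widehat A(v)\}.$$
Put $\widehat\Gamma=n^{-1}\sum_iW_i\phi_i\phi_i^\top$. The Lasso estimator $\widehat\theta$ minimizes $(2n)^{-1}\sum_iW_i(y_i-\phi_i^\top\theta)^2+\lambda\|\theta\|_1$. For a fixed $c_0\in(1/4,1/2)$, the vector $\widehat m_j$ solves
$$\min_m\ m^\top\widehat\Gamma m\quad\text{subject to}\quad\|\widehat\Gamma m-e_j\|_\infty\le\mu,\quad\max_iW_i^{1/2}|\phi_i^\top m|\le n^{c_0}.\tag{1}$$
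The debiased estimator is
$$\widehat\theta^d_j=\widehat\theta_j+n^{-1}\sum_iW_i\,\widehat m_j^\top\phi_i\,(y_i-\phi_i^\top\widehat\theta).$$

To estimate its variance, define for a function $f(\phi,t)$
$$\widehat\zeta_i(f)=\delta_i\widehat\tau_0(y_i)f(\phi_i,y_i)+(1-\delta_i)\widehat\tau_1^f(y_i)-\widehat\tau_2^f(y_i),\tag{2}$$
where
$$\widehat\tau_0(y)=e^{\widehat A(y-)},\qquad\widehat\tau_2^f(y)=\int_{u<y}\widehat\tau_1^f\,d\widehat A.$$
Here $\widehat\tau_1^f(y)$ is the average of $\delta_k\widehat\tau_0(y_k)f(\phi_k,y_k)$ over $\{k:y_k>y\}$, and empty averages are zero. The population version $\zeta_i(f)$ is obtained by removing the hats, with
$$dA(u)=\frac{P(Y\in du,\delta=0)}{P(Y>u)},\qquad\tau_1^f(y)=E\{\delta\tau_0(Y)f(\Phi,Y)\mid Y>y\}.$$
This is Stute's influence function. (The display in [1] starts the integral for $\tau_0$ at zero and has $H(s)$ for $H(v)$ in $\tau_2$. We treat these as misprints. Both readings agree in our counterexamples.)

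Let $\widehat\Lambda_{jj}$ be the sample variance of the $\widehat\zeta_i(\widehat f_j)$, where $\widehat f_j(\phi,t)=\widehat m_j^\top\phi\,(t-\phi^\top\widehat\theta)$. The test statistics are $U_j=\sqrt n\,\widehat\theta_j^d/\widehat\Lambda_{jj}^{1/2}$.

### 2.4. Hierarchical FDR control

At threshold $t$, the main effect $j\in[d]$ is rejected if $|U_j|\ge t$. The interaction $k\in\mathcal B_j$ is rejected if both $|U_j|\ge t$ and $|U_k|\ge t$. Let $R(t)$ count all rejections and $V(t)$ the false ones.

**Algorithm 1** ([1]). With $t_p=(2L-2\log L)^{1/2}$, use the threshold
$$t_0=\inf\{t\in[0,t_p]:\ dQ(t)\le\alpha(R(t)\vee1)\},\tag{3}$$
or $t_0=\sqrt{2L}$ if this set is empty.

The error measures are $\mathrm{FDP}=V(t_0)/(R(t_0)\vee1)$ and $\mathrm{FDR}=E(\mathrm{FDP})$.

## 3. Asymptotic properties

Let $\Gamma=E(\Phi\Phi^\top)$ and $m_j=\Gamma^{-1}e_j$. Let $\Sigma$ be the covariance matrix of $(\zeta(\Phi_j\varepsilon))_{j\in[p]}$. Put $\Lambda=\Gamma^{-1}\Sigma\Gamma^{-1}$, with correlation matrix $\Lambda^0$. The first four conditions are those of [1], the fourth written for continuous $T$.

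**Condition 1.** $P(T\le C\mid T,X,Z)=P(T\le C\mid T)$.

**Condition 2.** The coordinates of $X$ and $Z$ are uniformly bounded, and $\varepsilon$ is uniformly sub-Gaussian.

**Condition 3.** The eigenvalues of $\Sigma$ lie in $[c,K]$. Also, $a^\top\Gamma a\ge c\|a_{\mathcal S}\|_2^2$ whenever $\|a_{\mathcal S^c}\|_1\le3\|a_{\mathcal S}\|_1$.

**Condition 4.** For each $j$, both $E\{\delta\tau_0(Y)\Phi_j\varepsilon\}^2$ and $E\{|\Phi_j\varepsilon|\Psi(T)^{1/2}1(T\le\tau_Y)\}$ are finite. Here $\tau_Y$ is the upper endpoint of $Y$, and $\Psi(t)=\int_{u<t}P(C\in du)/\{P(Y>u)P(C>u)\}$.

**Claim** (Theorem 2 of [1]). *Assume Conditions 1–4 and*
$$|\mathcal S^c|\ge cp,\qquad|\mathcal S|a_n\to0,\qquad\lambda,\mu=O(a_n),\qquad\sqrt n\lambda\mu|\mathcal S|\to0.$$
*Assume also that, for some $b,\xi>0$ and $\rho\in[0,1)$,*
$$\#\{(j,k):|\Lambda^0_{jk}|\ge bL^{-2-\xi}\}=o(p^{1+\rho}),\qquad\#\Big\{(j,k):|\Lambda^0_{jk}|>\tfrac{1-\rho}{1+\rho}\Big\}=O(p).\tag{4}$$
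*Then $\limsup\mathrm{FDR}\le\alpha$.*

Section 4 disproves the Claim. The corrected theorem uses one more condition.

**Condition 5.**

(a) $T$ and $C$ have no atoms in $\mathbb R$, and $P(\delta=1\mid T)\ge c$ almost surely. The value $C=\infty$ is allowed.

(b) The vectors $\theta_0,m_1,\dots,m_p$ each have at most $s\ge1$ nonzero entries, where $sL^{5/2}=o(\sqrt n)$. Also, $\max_j\|m_j\|_1\le K$.

(c) $K_0a_n\le\lambda,\mu=O(a_n)$, where $K_0$ is a sufficiently large constant depending only on the other constants.

Part (a) gives every event time a chance of being observed. It requires that $T$ be bounded above or that $P(C=\infty)>0$. Part (b) makes $\Gamma^{-1}$ estimable, and its rate is stronger than that of [1] by a factor $L^{3/2}$. Part (c) adds lower bounds on the tuning parameters. Without one, (1) need not be feasible.

Put $f_j=m_j^\top\Phi\,\varepsilon$ and
$$N_j=(n\Lambda_{jj})^{-1/2}\sum_i\zeta_i(f_j).$$
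The vector $(N_j)$ is a normalized sum of independent vectors and has covariance matrix $\Lambda^0$.

**Theorem 1.** *Assume Conditions 1–3 and 5. The following hold even if $E(\varepsilon\mid X,Z)=0$ is weakened to $E(\Phi\varepsilon)=0$.*

*(a) Uniformly in $j$, we have $c\le\Lambda_{jj}\le K$, $\sum_k(\Lambda^0_{jk})^2\le K$ and $\max_{k\ne j}|\Lambda_{jk}^0|\le1-c$.*

*(b) We have $\max_j|\widehat\Lambda_{jj}-\Lambda_{jj}|=o_p(1)$ and*
$$\max_j\Big|\sqrt n(\widehat\theta_j^d-\theta_{0,j})/\widehat\Lambda_{jj}^{1/2}-N_j\Big|=o_p(L^{-1/2}).$$

Part (a) implies (4) with $\rho=1/2$, so no separate correlation hypothesis is needed. For $g\sim\mathcal N(0,\Lambda^0)$, define
$$\pi_n(t)=G(t)+\frac1d\sum_{j\in[d]}\sum_{k\in\mathcal B_j}P(|g_j|\ge t,|g_k|\ge t),\qquad\pi(t)=\limsup_n\pi_n(t).$$
Thus $\pi_n(t)$ is the expected number of rejections per main effect for Gaussian null statistics. Algorithm 1 uses $Q(t)$ in its place. Also put
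$$\varrho=\limsup_n\frac1d\sum_{j\in[d]}\sum_{k\in\mathcal B_j}(\Lambda^0_{jk})^2\in[0,q].$$

**Theorem 2.** *Assume Conditions 1–3 and 5.*

*(a) If $\alpha\pi(t)<Q(t)$ for all $t\ge0$, then $\limsup\mathrm{FDR}\le\alpha$. This holds whenever $\alpha(1+\varrho)\le1$. In particular, it holds for every design if $\alpha\le1/(1+q)$, and for every $\alpha$ if $\varrho=0$.*

*(b) If $\alpha\pi(t)>Q(t)$ for some $t\ge0$, then $\mathrm{FDR}\to1$ along every subsequence on which $\pi_n(t)\to\pi(t)$.*

*(c) If $[0,t_p]$ is replaced by $[\sqrt L,t_p]$ in (3), then $\limsup\mathrm{FDR}\le\alpha$ for every $\alpha$. Under the hypothesis of (a), the modified threshold equals $t_0$ with high probability.*

## 4. Counterexamples

**Theorem 3.** *Fix $q\ge1$, and take $d=n^2$ and $\lambda=\mu=K_0a_n$ with any sufficiently large $K_0$.*

*(a) For each $\alpha\in(1/(1+q),1)$, there is a model that satisfies the hypotheses of the Claim and Condition 5, and in which $\mathrm{FDR}\to1$.*

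*(b) There is a model that satisfies the hypotheses of the Claim and Conditions 5(b) and 5(c), and in which $\mathrm{FDR}\to1$ for every $\alpha\in(0,1)$.*

**Proof of (a): a rare reference group.** Let $J$ equal $0$ with probability $\beta\in(0,1)$, and each of $1,\dots,q$ with probability $(1-\beta)/q$. Let $\sigma_0,\dots,\sigma_d$ be uniform signs, $\varepsilon$ uniform on $[-1,1]$, and $C$ uniform on $[3,4]$. Take all these variables independent, and set
$$Z_k=\sigma_01(J=k),\qquad X_j=\sigma_j1(\sigma_0=1),\qquad T=X_1+\sum_kZ_k+\varepsilon.$$
The coordinates of $\Phi$ are centered and bounded. Since $T\le3$, nothing is censored and $\Psi(T)=0$. Hence $\Sigma=\Gamma/3$ and $\Lambda=\Gamma^{-1}/3$.

The matrix $\Gamma$ is block diagonal. Its $Z$-block is $(1-\beta)I/q$, and its block on each set $\{j\}\cup\mathcal B_j$ has the quadratic form
$$\frac12\Big\{\beta x_0^2+\frac{1-\beta}q\sum_{k=1}^q(x_0+x_k)^2\Big\}.$$
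These blocks are positive definite and do not depend on $n$. Thus $\Lambda^0$ has $O(p)$ nonzero entries, and all the required hypotheses hold with $s=q+1$ and $\rho=1/2$.

For a Gaussian vector with this block as its precision matrix, $x_0$ and the $x_0+x_k$ are independent. Their variances are $2/\beta$ and $2q/(1-\beta)$, respectively. Therefore
$$\Lambda^0_{jk}=-\{1+q\beta/(1-\beta)\}^{-1/2},\qquad k\in\mathcal B_j,$$
and $\pi_n=\pi$ for all $n$.

Choose $t$ with $1+qG(t)<\alpha(1+q)$. As $\beta\downarrow0$, we have $\pi(t)\to(1+q)G(t)$. So $\alpha\pi(t)>Q(t)$ for a small fixed $\beta$, and Theorem 2(b) applies. ∎

**Proof of (b): short follow-up.** Let the $X_j$ and $Z_k$ be independent uniform signs. Given the covariates, let $\varepsilon$ be uniform on $[-1,1]$ if $X_1=-1$, and uniform on $[-6,-5]\cup[5,6]$ if $X_1=1$. Set $T=q^{-1}\sum_kZ_k+\varepsilon$, and let $C$ be independent and uniform on $[2,3]$. Every tested null hypothesis is true.

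Here $\delta=1(\varepsilon\le1)$, and all uncensored times precede all censored times. Hence
$$W_i=\delta_i,\qquad\widehat\zeta_i(f)=\zeta_i(f)=\delta_if(\phi_i,y_i).\tag{5}$$
We have $\Gamma=I$ and $\Lambda=\Sigma=\operatorname{cov}(\delta\varepsilon\Phi)$. The eigenvalues of $\Sigma$ lie in $[1/3,36]$, because $\operatorname{var}(\delta\varepsilon\mid\Phi)\ge1/3$ and $|\varepsilon|\le6$.

For any function $h$, the matrix $E\{h(X_1)\Phi\Phi^\top\}$ is diagonal except for the entries pairing $Z_k$ with $X_1Z_k$. Also, $E(\delta\varepsilon\Phi)=-\frac{11}8e_1$. So (4) holds with $\rho=1/2$. Condition 4 holds because $\Psi(T)=0$ on $\{T\le3\}$. The remaining hypotheses are immediate.

By (5), the $U_j$ equal the statistics computed from an uncensored sample with covariates $(\delta X,\delta Z)$, augmented vector $\delta\Phi$ and response $T$. Since $E(\delta\Phi\Phi^\top)e_1=\frac34e_1$, the vector $\theta'=\theta_0-\frac{11}6e_1$ satisfies
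$$E\{\delta\Phi(T-\delta\Phi^\top\theta')\}=0.$$
This uncensored model has a bounded error. Its matrices $\Gamma$ and $\Sigma$ both have the form $E\{h(X_1)\Phi\Phi^\top\}$ with a fixed positive $h$. Theorem 1 therefore applies to it and gives $|U_1|\ge c\sqrt n>\sqrt{2L}\ge t_0$ with high probability. On that event $\mathrm{FDP}=1$. ∎

## 5. Discussion

Under Conditions 1–3 and 5, Algorithm 1 controls the FDR for all designs exactly when $\alpha\le1/(1+q)$. The main simulations of [1] ($q=5$, $\alpha=0.1$) and its data analysis ($q=3$, $\alpha=0.2$) use levels in this range. Theorem 2(c) removes the restriction by a small change to the algorithm.

Theorem 3 shows that neither the restriction on the level nor Condition 5(a) can simply be deleted. We do not claim that Condition 5 is the weakest possible. In particular, we have not determined how far the sparsity of $\Gamma^{-1}$ or the power of $\log p$ can be relaxed. Theorem 2 also leaves open the case in which $\alpha\pi$ touches $Q$ without exceeding it.

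## References

[1] W. Liang, Q. Zhang, S. Ma, Hierarchical false discovery rate control for high-dimensional survival analysis with interactions, arXiv:2311.13767 (2023).

[2] W. Stute, Distributional convergence under random censorship when covariables are present, Scand. J. Statist. 23 (1996) 461–471.

[3] A. Javanmard, A. Montanari, Confidence intervals and hypothesis testing for high-dimensional regression, J. Mach. Learn. Res. 15 (2014) 2869–2909.

[4] W. Liu, Gaussian graphical model estimation with false discovery rate control, Ann. Statist. 41 (2013) 2948–2978.

[5] A. Javanmard, H. Javadi, False discovery rate control via debiased lasso, Electron. J. Stat. 13 (2019) 1212–1253.

[6] A. Schwartzman, X. Lin, The effect of correlation in false discovery rate estimation, Biometrika 98 (2011) 199–214.

[7] Z. Shang, W. Guo, A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations, arXiv:2611.32898 (2026).

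[8] B. Efron, The two sample problem with censored data, Proc. Fifth Berkeley Symp. Math. Statist. Probab. 4 (1967) 831–853.

[9] J. M. Robins, A. Rotnitzky, Recovery of information and adjustment for dependent censoring using surrogate markers, in: AIDS Epidemiology, Birkhäuser, 1992, 297–331.

[10] P. J. Bickel, Y. Ritov, A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009) 1705–1732.

[11] S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, Ann. Statist. 23 (1995) 1779–1801.

[12] A. Yu. Zaitsev, On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions, Probab. Theory Related Fields 74 (1987) 535–566.

## Appendix: Proofs of Theorems 1 and 2

Besides textbook results on independent sums, we use two general inequalities.

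**Martingale Bernstein inequality** [11, Lemma 2.1]. If a locally square integrable martingale $M$ starts at zero and has jumps bounded by $a$, then
$$P(|M_u|\ge x\text{ and }\langle M\rangle_u\le v\text{ for some }u)\le2\exp[-x^2/\{2(v+ax)\}].$$

**Gaussian approximation** [12, Theorem 1.1]. Let $\xi_i$ be independent centered vectors in $\mathbb R$ or $\mathbb R^2$. Suppose that, for all vectors $a,b$ and integers $m\ge3$,
$$|E(a^\top\xi_i)^2(b^\top\xi_i)^{m-2}|\le\tfrac12m!\,(\tau\|b\|_2)^{m-2}E(a^\top\xi_i)^2.$$
Let $S=\sum_i\xi_i$, and let $g$ be centered Gaussian with the same covariance. Then, for every Borel set $B$ with $\eta$-neighborhood $B^\eta$,
$$P(S\in B)\le P(g\in B^\eta)+Ke^{-\eta/(K\tau)},$$
where $K$ is absolute. The same holds with $S$ and $g$ exchanged.

### A.1. The Kaplan–Meier weights

All statistics, and all $\zeta_i(f)$, depend only on the triples $(y_i,\delta_i,\delta_i\phi_i)$. By Condition 1 and the independence of $T$ and $C$, the law of these triples is unchanged if $C$ is made independent of $(\Phi,T)$. We assume this from now on. In this subsection, $f_i$ denotes $f(\phi_i,T_i)$.

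**Lemma 1.** *Assume Conditions 1, 2 and 5(a). Consider a deterministic family of at most $p^3$ functions with $|f(\Phi,T)|\le K(1+|\varepsilon|)$. Uniformly over the family, $\zeta(f)$ is sub-Gaussian with mean $Ef$, and*
$$\sum_i\{W_if_i-\zeta_i(f)\}=O_p(L^{3/2}),\qquad\sum_i\{\widehat\zeta_i(f)-\zeta_i(f)\}^2=O_p(L^3).\tag{A.1}$$

**Proof.** Let $D_i(u)=1(y_i\le u,\delta_i=0)$ and $dM_i=dD_i-1(y_i\ge u)\,dA$. Use the filtration that reveals all $(\phi_i,T_i)$ at the start and the $D_i$ as time passes. Then the $M_i$ are orthogonal martingales with $d\langle M_i\rangle=1(y_i\ge u)\,dA$.

Condition 5(a) gives $A(\infty)\le K$ and $\tau_1^f=\tau_0e_f$, where $e_f(u)=E(f\mid T>u)$. Moreover $E\widehat A(\infty)\le2A(\infty)$, so $\widehat A$, $\widehat\tau_0$ and $\omega$ are uniformly $O_p(1)$. Direct integration gives $\int\tau_0\,dM_i=1-\delta_i\tau_0(y_i)$, and hence
$$\zeta_i(f)=f_i-\int\tau_0(f_i-e_f)\,dM_i.\tag{A.2}$$
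This proves $E\zeta(f)=Ef$.

By Jensen's inequality, $\exp\{c\,e_f(u)^2\}\le2/P(T>u)$. The survival function of $T$ evaluated at $T$ is uniform, so $\sup_{u\le T}|e_f(u)|$ is sub-Gaussian. By (A.2), so is $\zeta(f)$.

It suffices to prove (A.1) for $|f|\le1$, with the bounds $O_p(L)$ and $O_p(L^2)$. To see this, truncate $f$ at $|\varepsilon|\le K_1\sqrt L$ and rescale. For large $K_1$, the discarded parts vanish at every sample point with high probability. They have a common envelope $F$ with $EF\le n^{-2}$. By the population form of (2), the supremum of their $|\zeta_i|$ has mean at most $\{1+2A(\infty)\}EF$, which is negligible.

Assume now that $|f|\le1$. All bounds below are uniform in $f$ and in $u\le\max_iy_i$.

*Step 1: the cumulative hazard.* Let $h=1$ or $h=\tau_1^f$, and fix $k\in[n]$. The compensator of $d\widehat A$ is $1(r\ge2)\,r(r-1)^{-1}dA$. Therefore $\int h\,1(r\ge k)\,d(\widehat A-A)$ is a drift of size $O(1/k)$ plus a martingale whose jumps and predictable variation are $O(1/k)$.

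For $k\ge L$, apply the martingale inequality and a union bound over $k$ and $h$. For $k<L$, use $\widehat A(\infty)=O_p(1)$. Taking $k=r(u)$ gives
$$\int_{v<u}h\,d(\widehat A-A)=O_p\big(\sqrt{L/r(u)}\big).\tag{A.3}$$
Thus $\widehat\tau_0(u)-\tau_0(u)$ has this order. So does $\omega(u)-\tau_0(u)$, because
$$0\le\log\{\widehat\tau_0(u)/\omega(u)\}\le\sum_{k\ge r(u)}\frac1{2k^2}\le\frac1{r(u)}.$$

*Step 2: the second bound.* Given an order statistic $y$ of the observed times, the later subjects form an independent sample from the law conditional on $Y>y$. By Hoeffding's inequality and a union bound, their average of $\delta\tau_0f$ is $\tau_1^f(y)+O_p(\sqrt{L/r(y)})$. At the largest time this bound is trivial.

Replacing $\tau_0$ by $\widehat\tau_0$ in this average costs the same order, by Step 1 and $\sum_{k\le m}k^{-1/2}\le2\sqrt m$. Next,
$$\widehat\tau_2^f(y)-\tau_2^f(y)=\int_{u<y}(\widehat\tau_1^f-\tau_1^f)\,d\widehat A+\int_{u<y}\tau_1^f\,d(\widehat A-A),$$
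which also has that order. Hence $\widehat\zeta_i(f)-\zeta_i(f)=O_p(\sqrt{L/r(y_i)})$. The squares sum to $O_p(L\log n)=O_p(L^2)$.

*Step 3: the first bound.* Give each subject mass one. When a subject is censored, share its mass equally among the others at risk, or discard it if there are none. Each subject at risk at time $u$ then has mass $\omega(u)$, and the final masses are the $W_i$.

Let $\bar f(u)$ be the average of $f$ over the risk set, and $\bar f_{-i}(u)$ the average with subject $i$ omitted. Tracking the weighted sum through the transfers gives the exact identity
$$\sum_iW_if_i=\sum_if_i-\sum_i\int\omega\,(f_i-\bar f_{-i})\,dD_i.$$
The sum of $f_i-\bar f_{-i}$ over the risk set is zero if $r\ge2$, and at most one in absolute value if $r=1$. We may therefore replace $dD_i$ by $dM_i$ at a cost of $O_p(1)$. Subtracting (A.2),
$$\sum_i\{W_if_i-\zeta_i(f)\}=\sum_i\int\big\{(\tau_0-\omega)(f_i-\bar f_{-i})+\tau_0(\bar f_{-i}-e_f)\big\}\,dM_i+O_p(1).$$
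The integrands are predictable, and $|\bar f_{-i}-\bar f|\le2/r$ on the risk set. The predictable variation is thus at most
$$K\int\{r(\tau_0-\omega)^2+1+r(\bar f-e_f)^2\}\,dA.$$

The first two terms contribute $O_p(L)$ by Step 1. For fixed $u$, Hoeffding's inequality conditional on $r(u)$ gives $E\exp\{c\,r(\bar f-e_f)^2\}\le2$. Jensen's inequality extends this bound to the average of the exponent under $dA/A(\infty)$; the case $A(\infty)=0$ is trivial. By a union bound, the last term also contributes $O_p(L)$.

Finally, insert the predictable indicator $1(\omega\le K_2)$, which makes the jumps bounded. For large $K_2$ it is identically one with probability as close to one as desired. The martingale inequality and a union bound then give $O_p(L)$. ∎

### A.2. Proof of Theorem 1

(a) Since $\Gamma^{-1}$ is symmetric, $\|\Gamma^{-1}\|_{\rm op}\le\max_j\|m_j\|_1\le K$. Hence $\|\Lambda\|_{\rm op}\le K$. For a unit vector $a$ with at most two nonzero entries, boundedness of the covariates gives
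$$a^\top\Lambda a\ge c\|\Gamma^{-1}a\|_2^2\ge c(a^\top\Gamma^{-1}a)^2\ge c(a^\top\Gamma a)^{-2}\ge c'.$$
Thus $c\le\Lambda_{jj}\le K$ and $\|\Lambda^0\|_{\rm op}\le K$, which bounds the row sums of squares. The smallest eigenvalue $1-|\Lambda^0_{jk}|$ of each $2\times2$ principal submatrix of $\Lambda^0$ is also bounded below.

(b) Apply Lemma 1 to the functions $\Phi_j\Phi_k$, $\Phi_km_j^\top\Phi$, $\Phi_j\varepsilon$ and $m_j^\top\Phi\,\varepsilon$. Put $z=n^{-1}\sum_iW_i\phi_i\varepsilon_i$. Since $L^{3/2}/n=o(a_n)$, sub-Gaussian tail bounds show that, for large $K_0$ and with high probability,
$$|\widehat\Gamma-\Gamma|_\infty,\quad\max_j\|\widehat\Gamma m_j-e_j\|_\infty,\quad\|z\|_\infty\ \le\ K_0a_n/2.\tag{A.4}$$

*Estimation errors.* Work on this event. Suppose that $a$ has support $J$ with $|J|\le s$, and that $\|\widehat\Gamma a-h\|_\infty\le\nu/2$ for some $\nu>0$. The function $b\mapsto\frac12b^\top\widehat\Gamma b-h^\top b+\nu\|b\|_1$ is then coercive. Comparing a minimizer $a+x$ with $a$ gives
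$$x^\top\widehat\Gamma x+\nu\|x\|_1\le4\nu\|x_J\|_1\le4\nu\sqrt s\,\|x\|_2.$$
In particular $\|x\|_1^2\le16s\|x\|_2^2$, so $x^\top\widehat\Gamma x\ge(c-8K_0sa_n)\|x\|_2^2$. As $sa_n\to0$, it follows that $\|x\|_1\le Ks\nu$.

Apply this with $(a,h,\nu)=(\theta_0,\widehat\Gamma\theta_0+z,\lambda)$ and with $(m_j,e_j,\mu)$. Writing $\widetilde m_j$ for a minimizer in the second case, we get
$$\|\widehat\theta-\theta_0\|_1+\max_j\|\widetilde m_j-m_j\|_1\le Ksa_n.\tag{A.5}$$

*Replacing $\widehat m_j$ by $\widetilde m_j$.* The optimality conditions for $\widetilde m_j$ are
$$\|e_j-\widehat\Gamma\widetilde m_j\|_\infty\le\mu,\qquad\widetilde m_j^\top(e_j-\widehat\Gamma\widetilde m_j)=\mu\|\widetilde m_j\|_1.$$
Also $\max_{i,j}W_i^{1/2}|\phi_i^\top\widetilde m_j|=O_p(1)$. So all $\widetilde m_j$ are feasible in (1) with high probability. Every feasible $m$ satisfies
$$\widetilde m_j^\top\widehat\Gamma(m-\widetilde m_j)=\widetilde m_j^\top(\widehat\Gamma m-e_j)+\mu\|\widetilde m_j\|_1\ge0.$$
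Minimality of $\widehat m_j$ now forces $(\widehat m_j-\widetilde m_j)^\top\widehat\Gamma(\widehat m_j-\widetilde m_j)=0$. That is, $\phi_i^\top\widehat m_j=\phi_i^\top\widetilde m_j$ whenever $\delta_i=1$. The statistics use $\widehat m_j$ only through these values, so we may take $\widehat m_j=\widetilde m_j$.

*The numerator.* By (A.1), (A.4) and (A.5), uniformly in $j$,
$$\begin{aligned}\sqrt n(\widehat\theta_j^d-\theta_{0,j})&=\sqrt n\big\{m_j^\top z+(\widehat m_j-m_j)^\top z-(\widehat\Gamma\widehat m_j-e_j)^\top(\widehat\theta-\theta_0)\big\}\\&=\Lambda_{jj}^{1/2}N_j+O_p(sL^{3/2}/\sqrt n).\end{aligned}$$

*The denominator.* By (A.5), $\widehat f_j-f_j=O_p(sa_n\sqrt L)$ uniformly over $j$ and the sample points. The map $f\mapsto\widehat\zeta_i(f)$ is linear, and
$$|\widehat\zeta_i(f)|\le e^{\widehat A(\infty)}\{1+\widehat A(\infty)\}\max_k|f(\phi_k,T_k)|.$$
Together with (A.1), this bounds the root mean square of $\widehat\zeta_i(\widehat f_j)-\zeta_i(f_j)$ by $O_p(sL^{3/2}/\sqrt n)$. The two sample standard deviations therefore differ by at most this order.

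By Bernstein's inequality, the sample variance of the $\zeta_i(f_j)$ is $\Lambda_{jj}+O_p(a_n)$, uniformly in $j$. Hence
$$\max_j|\widehat\Lambda_{jj}^{1/2}-\Lambda_{jj}^{1/2}|=O_p(sL^{3/2}/\sqrt n).$$
Since $\max_j|N_j|=O_p(\sqrt L)$, the error after division is $O_p(sL^2/\sqrt n)=o_p(L^{-1/2})$. ∎

### A.3. Proof of Theorem 2

By Theorem 1, there is a deterministic $\eta=o(L^{-1/2})$ such that, with high probability,
$$\max_{j\notin\mathcal S}|U_j-N_j|\le\eta.\tag{A.6}$$
Put $I_j(t)=1(|N_j|\ge t)$ and $\epsilon_n=L^{3/2}/\sqrt n$. Condition 5(b) gives $L\epsilon_n\to0$ and $Ls/d\to0$.

*Step 1: tail probabilities.* A standard Gaussian pair with correlation $\rho$ satisfies
$$P(|g_1|\ge t,|g_2|\ge t)\le\min\big\{G(t)^2+\rho^2G(t),\ 2G(t)^{a}\big\},\qquad a=\sqrt{2/(1+|\rho|)}.\tag{A.7}$$
For the first bound, let $b_m$ be the coefficients of $1(|x|\ge t)$ in the orthonormal Hermite basis. The function is even, so $b_1=0$. The covariance of the two indicators is then $\sum_{m\ge2}b_m^2\rho^m\le\rho^2G(t)$.

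For the second bound we may assume $t>0$. The event forces $|g_1+g_2|\ge2t$ or $|g_1-g_2|\ge2t$, so it has probability at most $2G(at)$. Log-concavity of $G$ and $G(0)=1$ give $G(at)\le G(t)^a$.

The summands of $N_j$, and of $(N_j,N_k)$ for $j\ne k$, satisfy the hypothesis of the Gaussian approximation with $\tau=K/\sqrt n$. This follows from their sub-Gaussianity (Lemma 1) and their nondegenerate covariance (Theorem 1(a)). Enlarging sets by $KL/\sqrt n$ makes the additive error at most $p^{-3}$.

For $0\le t\le\sqrt{2L}$ we have $p^{-3}=O(\epsilon_nG(t)^2)$. In this range, the bound $|(\log G)'(t)|\le1+t$ also gives $G(t+x)/G(t)=1+O(|x|\sqrt L)$ for $|x|\le L^{-1/2}$. Thus, uniformly in $t\in[0,\sqrt{2L}]$ and for some fixed $\kappa\in(0,1)$,
$$\begin{aligned}EI_j&=\{1+O(\epsilon_n)\}G,\\EI_jI_k&\le(1+K\epsilon_n)\{G^2+(\Lambda^0_{jk})^2G\},\\EI_jI_k&\le KG^{1+\kappa}\qquad(j\ne k).\end{aligned}\tag{A.8}$$

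*Step 2: large thresholds.* Define the nonincreasing functions
$$V_1(t)=\sum_{j\in[d]}I_j(t),\qquad V_2(t)=\sum_{j\in[d]}\sum_{k\in\mathcal B_j}I_k(t)\{I_j(t)+1(j\in\mathcal S)\}.$$
On (A.6), $V(t)\le(V_1+V_2)(t-\eta)$. By (A.8) and Theorem 1(a),
$$E\Big(\frac{V_1}{dG}-1\Big)^2\le K\Big(\frac1{dG}+\epsilon_n\Big),\qquad E\,\frac{V_2}{dG}\le K\Big(G^\kappa+\frac sd\Big).$$

Fix $\gamma,u>0$. Consider the $O(L)$ points $u_l\le t_p$ defined by $G(u_l)=(1+\gamma)^{-l}G(u)$, $l\ge0$. Apply Markov's inequality to both bounds at each point, and sum the geometric series. The probability that $V_1+V_2>(1+2\gamma)dG$ at some $u_l$ is at most
$$K_\gamma\Big\{\frac1{dG(t_p)}+L\epsilon_n+G(u)^\kappa+\frac{Ls}d\Big\}=K_\gamma G(u)^\kappa+o(1),$$
because $dG(t_p)\asymp\sqrt L$. Now use monotonicity between grid points and $G(t-\eta)/G(t)\to1$. Outside an event of probability $K_\gamma G(u)^\kappa+o(1)$,
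$$V(t)\le(1+2\gamma)^2dG(t)\quad\text{for all }t\in[u+1,t_p].\tag{A.9}$$

If the set in (3) is nonempty, it contains $t_0$, since $Q$ is continuous and $R$ is nonincreasing. In that case $\mathrm{FDP}\le\alpha V(t_0)/\{dG(t_0)\}$. For the default threshold, (A.6) and (A.8) give
$$P\{V(\sqrt{2L})>0\}\le KpG(\sqrt{2L})+o(1)\to0.$$
Since $\mathrm{FDP}\le1$, we conclude that
$$\limsup\mathrm{FDR}\le\alpha(1+2\gamma)^2+K_\gamma G(u)^\kappa+\limsup P(t_0\le u+1).\tag{A.10}$$
Letting $u\to\infty$ and then $\gamma\to0$ proves FDR control whenever $t_0\to\infty$ in probability.

*Step 3: bounded thresholds.* We show that, for each fixed real $t$,
$$R(t)/d-\pi_n(t)\to0\quad\text{in probability}.\tag{A.11}$$
Let $H_j=I_j(t)\{1+\sum_{k\in\mathcal B_j}I_k(t)\}$. Call $(j,j')$ good if all entries of $\Lambda^0$ between $\{j\}\cup\mathcal B_j$ and $\{j'\}\cup\mathcal B_{j'}$ are at most $1/L$ in absolute value. By Theorem 1(a), only $O(pL^2)=o(d^2)$ pairs are not good.

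Any sequence of good pairs has a subsequence along which the covariance matrix of the $2(q+1)$ relevant $N$'s converges. The limit is block diagonal with unit diagonal. By Lyapunov's central limit theorem, $\operatorname{cov}(H_j,H_{j'})\to0$ along the subsequence. The convergence is therefore uniform over good pairs. The same argument shows that $EH_j$ differs from its Gaussian counterpart by $o(1)$, uniformly in $j$.

Chebyshev's inequality now gives $d^{-1}\sum_jH_j-\pi_n(t)\to0$ in probability. The functions $\pi_n$ are uniformly Lipschitz, and at most $s=o(d)$ of the sets $\{j\}\cup\mathcal B_j$ meet $\mathcal S$. Apply the last limit at $t\pm x$, use (A.6), and let $x\downarrow0$. This proves (A.11).

*Proof of (a).* For each $t\ge0$, continuity gives $x>0$ with $\alpha\pi(t-x)<Q(t+x)$. By (A.11) and monotonicity, with high probability no point of $(t-x,t+x)$ satisfies the inequality in (3). Finitely many such intervals cover $[0,u+1]$. So $t_0\to\infty$ in probability, and (A.10) applies.

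If $\alpha(1+\varrho)\le1$, then (A.7) gives
$$\alpha\pi\le\alpha(1+\varrho)G+\alpha qG^2<G+qG^2=Q.$$

*Proof of (b).* Along the subsequence, (A.11) gives $\alpha R(t)>dQ(t)$ with high probability. Then $t_0\le t$ and $R(t_0)\ge dQ(t)/\alpha$. At most $s=o(d)$ of these rejections are correct, so $\mathrm{FDP}\to1$ in probability.

*Proof of (c).* The derivation of (A.10) applies unchanged to the modified threshold, which is at least $\sqrt L$. This proves FDR control.

For the last assertion, choose $\gamma$ with $\alpha(1+2\gamma)^2<1$. If (A.9) holds and the original threshold $t_0$ lies in $[u+1,t_p]$, then
$$dG(t_0)\le\alpha\{s+V(t_0)\}\le\alpha s+\alpha(1+2\gamma)^2dG(t_0).$$
Hence $dG(t_0)=O(s)$. Since $dG(\sqrt L)\asymp\sqrt{p/L}$ and $s=o(\sqrt{p/L})$, this forces $t_0>\sqrt L$ for large $n$. The default threshold also exceeds $\sqrt L$.

Under the hypothesis of (a), $P(t_0\le u+1)\to0$. Letting $u\to\infty$ therefore gives $P(t_0>\sqrt L)\to1$. On that event the two thresholds coincide. ∎
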